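# The price of missing responses in continuous time functional regression: from parametric to logarithmic minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Y_t=m(X_t)+\varepsilon_t$, $0\le t\le T$, where $X$ is an infinite-dimensional Ornstein–Uhlenbeck process with known polynomial spectrum and $\varepsilon$ is an independent stationary Gaussian noise with a polynomially decaying spectral density. The response may be missing on intervals, independently of $(X,\varepsilon)$. We determine the minimax quadratic risk for the fitted values $m(X_t)$ at the observed times. When $m$ is Lipschitz and the noise driving $X$ has a bounded covariance operator, the increments of $m(X_t)$ can be recovered without error. The risk with complete data is then of order $1/T$, whereas the kernel estimator has at best a logarithmic rate. We prove that this gain is fragile. Under stationary ergodic missingness with finite switching intensity, any missing fraction in $(0,1)$ turns the risk into a power of $\log T$. So does any Hölder exponent below one, or an unbounded driving covariance. In these three cases we find the exact power. Finally, a polynomial rate from regularly sampled responses requires a mesh that is exponentially small in a power of $T$.

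**Keywords:** Continuous time processes, functional data, minimax lower bound, missing at random, quadratic covariation, random tessellation, sampling mesh.

## 1 Introduction

Let $\mathcal E$ be an infinite-dimensional separable Hilbert space, and let $(X_t,Y_t,\zeta_t)_{0\le t\le T}$ take values in $\mathcal E\times\mathbb R\times\{0,1\}$, with

$$Y_t=\mu_t+\varepsilon_t,\qquad \mu_t=m(X_t).\tag{1.1}$$

The curve $X_t$ is always recorded, and the response $Y_t$ is recorded when $\zeta_t=1$. We ask how accurately the fitted values $\mu_t$ can be estimated, and how much accuracy is lost when the record of the response is interrupted.

In discrete time, functional regression with responses missing at random (MAR) was treated by Ferraty et al. (2013) and Ling et al. (2015). Chaouch and Laïb (2021) took up the problem for continuous time ergodic processes, using the estimator

$$\widehat m_T(x)=\frac{\int_0^T\zeta_sY_sK(\|x-X_s\|/h)\,ds}{\int_0^T\zeta_sK(\|x-X_s\|/h)\,ds}.\tag{1.2}$$

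Their variance bound at a fixed curve $x$ is of order $1/(p(x)T\phi(h))$, where $p(x)$ is the probability of observing the response and $\phi$ is a small ball function. Missing responses thus cost a constant factor, and the rate is that of a discrete sample of size $T$. Their simulations nevertheless favour continuous observation, and they examine how the sampling mesh interacts with the missing rate.

For independent functional data, slow rates cannot be avoided. See Mas (2012) and Meister (2016), and, for Lipschitz maps under Gaussian or product measures, Adcock et al. (2024, 2025) and the sharp rates of Liu (2026). In continuous time, kernel estimators can reach parametric rates at a fixed point under conditions of path irregularity (Bosq, 1998; Chesneau and Maillot, 2014; Maillot and Chesneau, 2021). Mykland and Zhang (2006) use quadratic covariation to regress one real Itô process on another. We know of no earlier minimax result for the fitted values in (1.1) with a continuously observed functional covariate.

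This paper gives a family of examples in which the possible improvement over (1.2) can be determined exactly. The covariate is an Ornstein–Uhlenbeck process with known variances $\lambda_n\asymp n^{-\alpha}$ and relaxation rates $\theta_n\asymp n^\rho$. The noise is Gaussian, and covariate, noise and missingness are independent. Our loss is integrated along the observed trajectory, so it differs from the loss at a fixed curve used by Chaouch and Laïb.

First, for Lipschitz $m$ and $\rho\le\alpha$, we show that the noise can be removed exactly on each observed interval, up to one additive constant. Second, in the same case, suppose that a positive fraction of $[0,T]$ is observed, in $N_T$ intervals whose lengths and mutual distances are bounded below. Then the minimax risk has order

$$\frac1T+\frac{N_T}{T(\log T)^{\alpha+\rho+2}},$$

while the worst-case risk of (1.2) is at least of order $(\log T)^{-\alpha}$. Third, if $m$ is only Hölder or if $\rho>\alpha$, the risk is logarithmic even with complete data, and we compute the exponent. In particular, for $\rho\le\alpha$ the complete-data rate jumps from logarithmic to parametric at Lipschitz smoothness. Lastly, no polynomial sampling frequency reproduces the gain from continuous observation.

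Section 2 describes the model. Section 3 states the results, and Section 4 applies them to the stochastic heat equation. Section 5 contains the proofs.

## 2 Framework and assumptions

Let $(e_n)_{n\ge1}$ be an orthonormal basis of $\mathcal E$. We work under the following conditions.

**(A1) (The covariate).** $X_t=\sum_n\sqrt{\lambda_n}Z_n(t)e_n$, where the $Z_n$ are the stationary solutions of
$$dZ_n=-\theta_nZ_n\,dt+\sqrt{2\theta_n}\,dW_n$$
driven by independent Brownian motions. The basis and the positive sequences $\lambda_n\asymp n^{-\alpha}$ and $\theta_n\asymp n^\rho$ are known, with $\alpha>1$ and $\rho>0$.

**(A2) (The noise).** $\varepsilon$ is centred, stationary, Gaussian and independent of $X$. Its spectral density lies between two positive multiples of $(1+|\omega|)^{-1-2\gamma}$, where $0<\gamma<1$.

**(A3) (The missing mechanism).** $\zeta$ is independent of $(X,\varepsilon)$, and expectations are conditional on $\zeta$. The set $O=\{t\in[0,T]:\zeta_t=1\}$ has $N_T<\infty$ connected components, called *runs*, each of positive length. Moreover $|O|\ge p_0T$ for a fixed $p_0>0$.

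For a fixed $b>0$, let $N_T(b)$ count the runs that have length at least $b$ and lie at distance at least $b$ from all other runs. For $0<\beta\le1$, put

$$\mathcal H_\beta=\{m:\mathcal E\to[-1,1]:\ |m(x)-m(x')|\le\|x-x'\|^\beta\text{ for all }x,x'\},$$

$$\mathcal R_T(\beta)=\inf_{\widehat\mu}\ \sup_{m\in\mathcal H_\beta}\ \mathbb E\,\frac1T\int_O(\widehat\mu_t-\mu_t)^2\,dt.$$

The infimum is over all measurable functions of $t$, $(X_s)_{0\le s\le T}$ and $(Y_s)_{s\in O}$.

The positive constants $c,C$ may change from line to line. They depend only on the laws of $X$ and $\varepsilon$ and on $\beta,p_0,b$. Risk bounds hold for $T$ above a threshold that depends on the same quantities.

### 2.1 Comments on the assumptions

The process $X$ is stationary, ergodic and reversible, and both $X$ and $\varepsilon$ have continuous paths. The noise driving $X$ has covariance eigenvalues $2\theta_n\lambda_n$, so its covariance operator is bounded exactly when $\rho\le\alpha$. Condition (A2) with $\gamma=1/2$ covers Ornstein–Uhlenbeck noise.

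Additive noise independent of the covariate is the model that Chaouch and Laïb (2021) propose as an example and use in their first simulation. We do not impose their conditional hypotheses. Indeed their condition (A3)(i), read with $r=t$, forces a noise with continuous paths to vanish.

Our condition (A3) is a special case of MAR, so the lower bounds apply to any MAR model containing it. The upper bounds on the risk are proved only under (A3).

## 3 Main results

### 3.1 Exact removal of the noise

**Theorem 3.1 (Exact recovery of increments).** *Assume (A1)–(A2) with $\rho\le\alpha$, and let $0<u<u'<T$. There is a Borel function $U$ of $(X_t)_{0\le t\le T}$ and $(Y_t)_{u\le t\le u'}$ such that, for every $m\in\mathcal H_1$,*
$$U=m(X_{u'})-m(X_u)\quad\text{a.s.}$$

The gradient of $m$ along the path is read from quadratic covariations, as in Mykland and Zhang (2006). It is then integrated by means of the decomposition of Lyons and Zheng (1988) and the symmetric integral of Russo and Vallois (1993). This gradient need not be continuous. We obtain one statistic valid for the whole class by a convexity argument, which is not constructive.

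### 3.2 Quadratic risk for Lipschitz operators

**Theorem 3.2 (The price of interruptions).** *Assume (A1)–(A3) with $\rho\le\alpha$. Then*
$$c\left(\frac1T+\frac{N_T(b)}{T(\log T)^{\alpha+\rho+2}}\right)\le\mathcal R_T(1)\le C\left(\frac1T+\frac{N_T}{T(\log T)^{\alpha+\rho+2}}\right).$$

**Corollary 3.3.** *Assume (A1)–(A2) with $\rho\le\alpha$. Let $\zeta$ be stationary, ergodic, right-continuous and independent of $(X,\varepsilon)$, with a finite mean number of jumps per unit time. Put $p=\mathbb P(\zeta_0=1)$. For almost every path of $\zeta$, as $T\to\infty$,*
$$\mathcal R_T(1)\asymp\begin{cases}T^{-1}&\text{if }p=1,\\ (\log T)^{-(\alpha+\rho+2)}&\text{if }0<p<1,\end{cases}$$
*with constants that may depend on the law of $\zeta$.*

**Remark 3.4.** (i) The loss counts only times at which the response is observed. The deterioration is therefore not an imputation error.

(ii) If all runs and gaps have length at least $b$, the two bounds of Theorem 3.2 agree for every number of runs. The order of the risk then depends on the number of interruptions and not on their duration. The parametric rate survives if and only if $N_T=O((\log T)^{\alpha+\rho+2})$.

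### 3.3 Quadratic risk in the remaining cases

Put
$$\kappa=(\alpha+1)\beta,\qquad \kappa^\star=\max\Big\{\kappa,\ \frac{2\gamma}{2\gamma+1}(\kappa+\rho+1)\Big\}.$$

**Theorem 3.5 (Logarithmic rates).** *Assume (A1)–(A3), and suppose that $\beta<1$ or $\rho>\alpha$. Then*
$$\mathcal R_T(\beta)\ge c(\log T)^{-\kappa^\star}.$$
*If $N_T=O(T)$, and in particular if the data are complete, then $\mathcal R_T(\beta)\asymp(\log T)^{-\kappa^\star}$.*

**Remark 3.6.** For $\rho\le\alpha$ and complete data, the usual finite families of Lipschitz bumps cannot prove this lower bound. By scaling, Theorem 3.1 applies to any such family. It gives an estimator whose error is the time average of $\varepsilon$, hence a risk of at most $C/T$ whatever the Lipschitz constant.

Our prior instead has infinitely many scales. After a small shift of its parameters, chosen in view of the path of $X$, the process $m(X_t)$ changes by a *smooth function of time*, which the noise can absorb. The idea is related to Whitney's (1935) function that is not constant on a connected set of critical points.

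### 3.4 The kernel estimator

**Proposition 3.7.** *Assume (A1)–(A3). Let $\widehat\mu_t=\int_OY_s\,w_t(ds)$, where $w_t$ is a probability measure depending only on $X$ and $\zeta$. Then*
$$\sup_{m\in\mathcal H_1}\mathbb E\,\frac1T\int_O(\widehat\mu_t-\mu_t)^2dt\ge c(\log T)^{-\alpha}.$$

This covers $\widehat m_T(X_t)$ for any nonnegative kernel for which it is defined, and any bandwidth chosen without using the responses. Under the conditions of Corollary 3.3, that estimator is therefore suboptimal both with and without missing data.

### 3.5 Sampling schemes

**Theorem 3.8 (Lower bound under sampling).** *Assume (A1)–(A2) with $\rho\le\alpha$. Suppose that $X$ is observed on $[0,T]$ and $Y$ only on $\delta\mathbb Z\cap[0,T]$, where $0<\delta\le1$. At every grid point $t$,*
$$\inf_{\widehat\mu_t}\sup_{m\in\mathcal H_1}\mathbb E(\widehat\mu_t-\mu_t)^2\ge c\,\big(\log(T/\delta)\big)^{-(2\alpha+6)}.$$

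Thus, for $a>0$, a risk of order $T^{-a}$ requires $\delta\le\exp(-c'T^{a/(2\alpha+6)})$ for some $c'>0$. We do not claim that the exponent $2\alpha+6$ is sharp.

## 4 Application to the stochastic heat equation

Let $X$ be the stationary solution of $\partial_tX=\partial_s^2X+\dot W$ on $[0,\pi]$, with Dirichlet boundary conditions and space-time white noise. Let $\varepsilon$ be an independent real Ornstein–Uhlenbeck process. In $\mathcal E=L^2[0,\pi]$ we have $\theta_n=n^2$ and $\lambda_n=1/(2n^2)$. Hence $\alpha=\rho=2$ and $\gamma=1/2$, and Section 3 gives the following orders.

| Class | Responses | Minimax risk |
|---|---|---|
| Lipschitz | complete | $T^{-1}$ |
| Lipschitz | missing as in Corollary 3.3, $0<p<1$ | $(\log T)^{-6}$ |
| Hölder, $\beta<1$ | either of the above | $(\log T)^{-3(1+\beta)/2}$ |
| Lipschitz | mesh $\delta$, loss at a grid point | at least $(\log(T/\delta))^{-10}$ |

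In the first two rows, the kernel estimator has worst-case risk at least $c(\log T)^{-2}$.

The choice of distance also matters. With the Sobolev norm of order $a\in(0,1/2)$, we have $\alpha=2-2a<\rho$. The risk for Lipschitz operators with complete data then has order $(\log T)^{-(3-a)}$, however small $a$ is.

## 5 Proofs

We use the following standard facts, for which we refer to Bogachev (1998).

**(F1) Hermite expansions.** The tensor Hermite polynomials $H_\nu$ in the coordinates $\langle x,e_n\rangle/\sqrt{\lambda_n}$ form an orthonormal basis for the law of $X_0$. Put
$$|\nu|_\lambda=\sum_n\nu_n/\lambda_n,\qquad|\nu|_\theta=\sum_n\nu_n\theta_n,\qquad\theta_*=\min_n\theta_n.$$
The transition semigroup multiplies $H_\nu$ by $e^{-t|\nu|_\theta}$. Hence, for $f=\sum_{\nu\ne0}c_\nu H_\nu$ and a Borel set $I$,
$$\mathbb E\Big(\int_If(X_t)dt\Big)^2\le2|I|\sum_{\nu\ne0}\frac{c_\nu^2}{|\nu|_\theta}.\tag{5.1}$$

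**(F2) Lipschitz functions.** An $L$-Lipschitz function $f=\sum c_\nu H_\nu$ has weak derivatives $\partial_nf$ in these coordinates. They satisfy $\sum_n\lambda_n^{-1}(\partial_nf)^2\le L^2$ a.e. and $\mathbb E(\partial_nf(X_0))^2=\sum_\nu\nu_nc_\nu^2$. In particular $\sum_\nu|\nu|_\lambda c_\nu^2\le L^2$.

**(F3) The noise.** Under (A2), $\mathbb E(\varepsilon_t-\varepsilon_s)^2\le C|t-s|^{2\gamma}$ and $\operatorname{Var}\int g\varepsilon\,dt\le C\int g^2dt$. The Cameron–Martin norm $\|g\|_\varepsilon$ is equivalent to the norm of $H^{\gamma+1/2}(\mathbb R)$. The laws of $\varepsilon+g$ and $\varepsilon$ are at total variation distance at most $\|g\|_\varepsilon/2$. Also $(\int g\,dw)^2\le\|g\|_\varepsilon^2\operatorname{Var}\int\varepsilon\,dw$ for every finite measure $w$.

We need two kinds of test function.

* A *bump of width* $\ell\le1$ at $t$ is $g=g_0((\cdot-t)/\ell)$, where $g_0$ is a fixed smooth function supported in $[-1,1]$ with $g_0(0)=1$. By scaling, $\|g\|_\varepsilon^2\le C\ell^{-2\gamma}$.
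* A *plateau* on an interval $I$ is a smooth $g\ge0$ that equals $1$ on $I$ and vanishes at distance at least $b$ from $I$. Bounding its $H^2$ norm, we can choose it with $\|g\|_\varepsilon^2\le C(1+|I|)$.

The first lemma serves for the upper bounds. The use of Hermite approximation for Lipschitz maps follows Adcock et al. (2024). Write $[y]$ for the projection of $y$ onto $[-1,1]$.

**Lemma 5.1.** *Under (A1)–(A3) there is an estimator $\widetilde\mu$ with the following properties, uniformly over $\mathcal H_\beta$.*

*(i) For every $t\in[0,T]$, $\mathbb E([\widetilde\mu_t]-\mu_t)^2\le C(\log T)^{-\kappa}$.*

*(ii) Partition $O$ deterministically into $N$ intervals, and let $P$ replace a function by its average on each of them. Then*
$$\mathbb E\,\frac1T\int_O([P\widetilde\mu]-P\mu)^2dt\le\frac CT+\frac{CN}{T(\log T)^{\kappa+\rho+1}}.$$

**Proof.** Write $m=\sum c_\nu H_\nu$. For $r>0$, the function $x\mapsto\inf_y\{m(y)+r^{\beta-1}\|x-y\|\}$ is $r^{\beta-1}$-Lipschitz and lies within $r^\beta$ of $m$. Taking $r=R^{-1/2}$ and using (F2) gives
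$$\sum_{|\nu|_\lambda>R}c_\nu^2\le4R^{-\beta}.\tag{5.2}$$
For $y>0$, comparison with an integral gives
$$\#\{\nu:|\nu|_\lambda\le R\}\le e^{yR}\prod_n(1-e^{-y/\lambda_n})^{-1}\le\exp(yR+Cy^{-1/\alpha}).$$
This cardinality is therefore at most $\exp(CR^{1/(\alpha+1)})$. The same holds for $|\nu|_\theta$ with $\rho$ in place of $\alpha$. For small $c$, the set
$$\Lambda=\{\nu\ne0:\ |\nu|_\lambda\le c(\log T)^{\alpha+1}\ \text{ or }\ |\nu|_\theta\le c(\log T)^{\rho+1}\}$$
thus has at most $T^{1/20}$ elements. Let $B=T^{1/10}$ and $H_\nu^*=H_\nu\mathbf 1_{\{|H_\nu|\le B\}}$, and define
$$\widehat c_\nu=\frac1{|O|}\int_OY_tH_\nu^*(X_t)dt,\qquad\widetilde\mu_t=\widehat c_0+\sum_{\nu\in\Lambda}\widehat c_\nu H_\nu(X_t).$$
Then $|\mathbb E\widehat c_\nu-c_\nu|\le1/B$. By (5.1) and (F3), $\mathbb E(\widehat c_0-c_0)^2\le C/T$.

If $f$ is centred and bounded by $2B$, and $t_1<\dots<t_4$, the Markov property in both time directions gives
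$$\Big|\mathbb E\prod_{i=1}^4f(X_{t_i})\Big|\le16B^4e^{-\theta_*\max(t_2-t_1,\ t_4-t_3)}.$$
Given $X$, the noise part of $\widehat c_\nu$ is centred Gaussian with variance at most $CB^2/T$. Hence $\mathbb E(\widehat c_\nu-\mathbb E\widehat c_\nu)^4\le CB^4/T^2$. It follows that $\max_\Lambda|\widehat c_\nu-c_\nu|\le2/B$ outside an event of probability at most $C|\Lambda|B^8/T^2\le C/T$. That event contributes at most $C/T$ to either clipped loss.

On its complement, for all real $y_\nu$,
$$\Big(\sum_\Lambda(\widehat c_\nu-c_\nu)y_\nu\Big)^2\le4|\Lambda|B^{-2}\sum_\Lambda y_\nu^2.$$
Take for $y_\nu$ first $H_\nu(X_t)$ and then its image under $P$. Using (5.1) in the second case, the estimated coefficients contribute at most $CT^{-1/10}$ to (i) and $CT^{-1/10}N/T$ to (ii). By (5.1) and (5.2), the omitted coefficients contribute at most $C(\log T)^{-\kappa}$ and $C(N/T)(\log T)^{-\kappa-\rho-1}$ respectively. ∎

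**Construction of the prior.** Let $k=\lceil A\log T\rceil$. For $j\ge0$, put $q_j=j+1$ if $\rho\le\alpha$ and $q_j=2^j$ if $\rho>\alpha$. Define
$$\Phi_j(x)=\frac{2^j}{\sqrt k}\Big(\frac{\langle x,e_n\rangle}{\sqrt{\lambda_n}}\Big)_{kq_j<n\le kq_j+k}\in\mathbb R^k,$$
$$\tau_j=\frac{c_0}{4^jk(kq_j)^\rho},\qquad L_j=2^j\sqrt k\,(kq_j)^{\alpha/2},\qquad a_j=\frac{c_1}{(j+1)^2L_j^\beta}.$$
The constants $c_0,c_1$ will be small and $A$ large. Different levels $j$ use disjoint sets of coordinates, so the processes $\Phi_j(X_\cdot)$ are independent. The sequence $a_j$ decreases, $4\le\tau_{j-1}/\tau_j\le C$, and
$$\tau_0\asymp(\log T)^{-\rho-1},\qquad a_0^2\asymp(\log T)^{-\kappa},\qquad\frac{\tau_j}{a_j^2}=\sigma_j\frac{\tau_0}{a_0^2},\tag{5.3}$$
where
$$\sigma_j=(j+1)^4\,4^{-(1-\beta)j}\,q_j^{\alpha\beta-\rho}.$$
Note that $\sum_j\sigma_j<\infty$ if $\beta<1$ or $\rho>\alpha$.

Put $\mathcal Z=\int_{\mathbb R^k}e^{-k|y|}dy$. Let $\Pi_0,\Pi_1,\dots$ be Poisson processes on $\mathbb R\times\mathbb R^k$ with intensity $\mathcal Z^{-1}e^\eta d\eta\,dy$, independent of each other and of $(X,\varepsilon)$. For a *vertex* $i=(\eta,y)\in\Pi_j$, set
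$$f_i(x)=\eta+k|\Phi_j(x)-y|,\qquad F_j=\min_{i\in\Pi_j}f_i,\qquad D_i=\min(f_i-F_j,\,8).$$
The number of $i\in\Pi_j$ with $f_i(0)\le r$ is Poisson with mean $e^r$. Hence, almost surely, the minimum is attained at every $x$. The minimisers define a Johnson–Mehl tessellation (see Møller, 1992). Call $i$ *active at time $t$* if $D_i(X_t)<8$.

Fix a depth $J\in\{0,1,\dots,\infty\}$ and let $\Pi_{-1}=\{*\}$. The *edges* are the pairs in $\Pi_{j-1}\times\Pi_j$, $0\le j\le J$. A *chain* selects one vertex $i_j\in\Pi_j$ at each of these levels, with $i_{-1}=*$. It is active at $t$ if all the selected vertices are. For edge weights $\xi$ with values in $[-2,2]$, define
$$m_\xi(x)=\inf_{\text{chains}}\ \sum_{j=0}^Ja_j\big(D_{i_j}(x)+\xi_{i_{j-1}i_j}\big).\tag{5.4}$$
For $J=\infty$ this is the uniform limit of the versions of finite depth, so it is measurable in all its arguments. The *prior of depth $J$* is the law of $m_\xi$ when, given $\Pi=(\Pi_j)$, the weights are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$.

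**Lemma 5.2.** *For small $c_1$, every $m_\xi$ belongs to $\mathcal H_\beta$. Moreover, let $\xi$ and $v$ be edge weights with values in $[-1,1]$, and suppose that $\sum_ja_jv_{i_{j-1}i_j}=y$ for every chain active at $t$. Then*
$$m_{\xi+v}(X_t)=m_\xi(X_t)+y.$$

**Proof.** We have $|m_\xi|\le10\sum a_j\le20c_1$. For $i\in\Pi_j$,
$$|D_i(x)-D_i(x')|\le\min(8,\,CL_j\|x-x'\|)\le CL_j^\beta\|x-x'\|^\beta.$$
Each sum in (5.4), and hence their infimum, has Hölder constant at most $Cc_1$.

In any chain, replace each vertex inactive at $t$ by a minimiser of $f_i(X_t)$ at the same level. A replacement at level $j$ saves $8a_j$. It changes at most two edge terms, by at most $4a_j+4a_{j+1}\le8a_j$ in total. So at $x=X_t$ the infimum can be restricted to active chains, both for $\xi$ and for $\xi+v$. ∎

The next lemma shows that the path activates boundedly many vertices per time $\tau_j$ on average, and seldom returns to them. Its constant does not depend on the dimension $k$, which is why we obtain exact exponents. Call $[l\tau_j,(l+1)\tau_j]$ the $l$th *bin* of level $j$. Let $n_j(l,l')$ count the vertices of $\Pi_j$ that are active somewhere in bin $l$ and somewhere in bin $l'$.

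**Lemma 5.3.** *For small $c_0$ and large $A$, we have, for all $j\ge0$ and $0\le l,l'\le T/\tau_j$,*
$$\mathbb E\,n_j(l,l')\le C(1+|l-l'|)^{-6}.$$

**Proof.** Write $z_t=\Phi_j(X_t)$. Let $I,I'$ be the two bins, $r,r'$ their left endpoints, and $d=|l-l'|$.

*Step 1: oscillation in a bin.* For a unit vector $e$, put
$$V_I(e)=k\sup_{t\in I}|\langle e,z_t-z_r\rangle|,\qquad\Xi_I=k\sup_{t\in I}|z_t-z_r|^2.$$
The Gaussian process $k\langle e,z_t\rangle$ has increments of variance at most $Cc_0|t-t'|/\tau_j$. By Dudley's entropy bound and Gaussian concentration, we can fix $c_0$ so that $\mathbb E\exp(4V_I(e)^2)\le2$ for every $e$. The variable $\Xi_I$ is at most the average of $V_I(e)^2$ over the $k$ coordinate vectors. Jensen's inequality therefore gives $\mathbb E\exp(4\Xi_I)\le2$.

For $t\in I$, $y\ne z_r$ and $e=(z_r-y)/|z_r-y|$, we have
$$-V_I(e)\le k|z_t-y|-k|z_r-y|\le V_I(e)+\frac{\Xi_I}{2|z_r-y|}.\tag{5.5}$$
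Let $\mathbb E'$ denote expectation over an auxiliary vector $\mathsf y$ with density $e^{-k|y|}/\mathcal Z$, and abbreviate $V_I=V_I(\mathsf y/|\mathsf y|)$. Then $\mathbb E'|\mathsf y|^{-1}=k/(k-1)\le2$.

*Step 2: the Poisson computation.* Let $S_I=\sup_{t\in I}F_j(X_t)$. Given $X$, the variable $\exp(\min_i\sup_{t\in I}f_i(X_t))$ dominates $e^{S_I}$ and is exponential with rate
$$\mathcal Z^{-1}\int\exp\big(-k\sup_{t\in I}|z_t-y|\big)\,dy.$$
By (5.5) and Jensen's inequality,
$$\mathbb E(e^{S_I}\mid X)\le\exp(\mathbb E'V_I+\Xi_I).$$
If a point $(\eta,y)$ added to $\Pi_j$ is active in both bins, then
$$\eta\le8+\frac{S_I+S_{I'}}2-\frac k2\inf_I|z_t-y|-\frac k2\inf_{I'}|z_t-y|.$$
By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), $\mathbb E(n_j(l,l')\mid X)$ is at most the conditional probability of this inequality, integrated against the intensity. Integrate first in $\eta$. Then apply the Cauchy–Schwarz inequality to $e^{(S_I+S_{I'})/2}$, the left side of (5.5), and Hölder's inequality in $y$ with exponents $2,4,4$. This gives
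$$\mathbb E(n_j(l,l')\mid X)\le e^8\mathcal A^{1/2}\,\Theta_I\Theta_{I'},$$
where
$$\mathcal A=\frac1{\mathcal Z}\int e^{-k(|z_r-y|+|z_{r'}-y|)/2}dy,\qquad\Theta_I=e^{(\mathbb E'V_I+\Xi_I)/2}\big(\mathbb E'e^{2V_I}\big)^{1/4}.$$
Since $\Theta_I^4\le e^{2\Xi_I}\mathbb E'e^{4V_I}$, Step 1 shows that $\mathbb E\Theta_I^4\le C$. Hence
$$\mathbb E\,n_j(l,l')\le C(\mathbb E\mathcal A)^{1/2}.\tag{5.6}$$

*Step 3: decay of $\mathcal A$.* The ellipsoid $\{y:|z_r-y|+|z_{r'}-y|\le2a\}$ has the volume of a ball of radius $a$ multiplied by $(1-|z_r-z_{r'}|^2/(4a^2))_+^{(k-1)/2}$. Let $\Gamma$ be an independent variable with density proportional to $a^ke^{-ka}$ on $(0,\infty)$. Integration over level sets yields
$$\mathbb E\mathcal A=\mathbb E\Big(1-\frac{|z_r-z_{r'}|^2}{4\Gamma^2}\Big)_+^{(k-1)/2}\le\mathbb E\exp\Big(-\frac{k|z_r-z_{r'}|^2}{16\Gamma^2}\Big).$$
The coordinates of $z_r-z_{r'}$ are independent centred Gaussians. Their variances $2\cdot4^jk^{-1}(1-e^{-\theta_nd\tau_j})$ are at least $\chi/k$, where $\chi=\min(4^j,cd/k)$. Also $\mathbb E\Gamma^k=(2k)!/(k!\,k^k)\le2^k$. Therefore
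$$\mathbb E\mathcal A\le\mathbb E\Big(1+\frac\chi{8\Gamma^2}\Big)^{-k/2}\le\Big(1+\frac\chi{32}\Big)^{-k/2}\mathbb E\max(1,\Gamma/2)^k\le2\Big(1+\frac\chi{32}\Big)^{-k/2}.$$
By (5.6),
$$\mathbb E\,n_j(l,l')\le C(1+cd/k)^{-k/4}+C(1+4^j/32)^{-k/4}.$$
The first term decreases in $k$, so it is at most $C(1+d)^{-6}$ for $k\ge24$. For the second, $\log(1+4^j/32)\ge c(1+j)$, whereas $\log(1+d)\le2\log T+Cj$ for large $T$. A sufficiently large $A$ gives the same bound. ∎

Let $\Omega_j(r)$ be the event that some vertex of $\Pi_j$ is active at two times of $[0,T]$ at distance at least $r$. Summing the bound of Lemma 5.3 over $1+|l-l'|\ge r/\tau_j$ gives
$$\mathbb P(\Omega_j(r))\le CT\tau_j^4r^{-5}.\tag{5.7}$$

The next lemma is a shift argument in the spirit of Ziv and Zakai (1969). Here the shift may depend on the covariate path, although the prior does not. We write $|v|_2$ for the $\ell^2$ norm over edges.

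**Lemma 5.4.** *Let $Y$ be observed on $S\subset[0,T]$, and let $t\in S$. Let $g$ be smooth, compactly supported and deterministic, with $g(t)=1$. Let $v=v(X,\Pi)$ be edge weights such that, with probability at least $3/4$,*
$$\sum_ja_jv_{i_{j-1}i_j}=g(r)\quad\text{for every }r\in S\text{ and every chain active at }r.\tag{5.8}$$
*Then, under the prior of depth $J$, every estimator satisfies*
$$\mathbb E(\widehat\mu_t-\mu_t)^2\ge\frac c{\|g\|_\varepsilon^2+\mathbb E|v|_2^2}.$$

**Proof.** Put $h=\frac1{16}(\|g\|_\varepsilon^2+\mathbb E|v|_2^2)^{-1/2}$. By Markov's inequality, with probability at least $1/2$ both (5.8) and $h|v|_2\le1/8$ hold. Condition on such a value of $(X,\Pi)$.

The square root of the density of one weight has a derivative of $L^2$ norm $\pi/2$. Squared Hellinger distances are subadditive over products, so the laws of $\xi+hv$ and $\xi$ are at total variation distance at most $\pi h|v|_2/2$. By (F3), the laws of $(\xi+hv,\varepsilon-hg)$ and $(\xi,\varepsilon)$ are then at distance at most $1/2$.

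By Lemma 5.2, these two pairs produce the same data, and their targets $\mu_t$ differ by $h$. The error $\Delta=\widehat\mu_t-\mu_t$ therefore satisfies, conditionally,
$$\mathbb P(|\Delta|<h/2)\le\tfrac12+\mathbb P(|\Delta-h|<h/2)\le\tfrac12+\mathbb P(|\Delta|\ge h/2).$$
The last probability is thus at least $1/4$. Removing the conditioning gives $\mathbb E\Delta^2\ge h^2/32$. ∎

We now build a shift that imitates a bump $g$ of width $\ell\in[\tau_0,1]$. For each vertex $i$ that is active somewhere in $[0,T]$, choose measurably a time $t_i\in[0,T]$ at which it is active. Set
$$v_{*i}=\frac{g(t_i)}{a_0},\qquad v_{ii'}=\frac{g(t_{i'})-g(t_i)}{a_j}.\tag{5.9}$$
The first formula applies to all such $i\in\Pi_0$. The second applies to the edges $(i,i')\in\Pi_{j-1}\times\Pi_j$, $j\ge1$, whose endpoints are active at a common time of $[0,T]$. All other weights are zero. Along a chain active at some time of $[0,T]$, the sum of the $a_jv_{i_{j-1}i_j}$ up to level $j$ telescopes to $g(t_{i_j})$.

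**Lemma 5.5.** *For any such choice of the times $t_i$,*
$$\mathbb E|v|_2^2\le\frac C{a_0^2}\Big(\frac\ell{\tau_0}+\frac{\tau_0}\ell\sum_{j=1}^J\sigma_j\Big).$$

**Proof.** The support of $g$ meets at most $C\ell/\tau_0$ bins of level $0$. Lemma 5.3 with $l=l'$ gives the first term.

Consider an edge $(i,i')$ of level $j\ge1$ whose endpoints are both active at time $r\in[0,T]$. Let $r$ lie in bin $l$ of level $j-1$ and in bin $l'$ of level $j$. Let $t_i$ and $t_{i'}$ lie in bins $l+d$ and $l'+d'$ of the respective levels, and put $Q=(1+|d|)(1+|d'|)$. Both times are within $Q\tau_{j-1}$ of $r$, so
$$a_j^2v_{ii'}^2\le CQ^2\tau_j^2/\ell^2.$$
This weight vanishes unless $r$ is within $Q\tau_{j-1}$ of the support of $g$. For fixed $d,d'$, that leaves at most $CQ\ell/\tau_j$ values of $l'$, each with at most two values of $l$.

For fixed indices, independence of the levels and Lemma 5.3 bound the expected number of edges by
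$$\mathbb E\,n_{j-1}(l,l+d)\cdot\mathbb E\,n_j(l',l'+d')\le CQ^{-6}.$$
Level $j$ therefore contributes at most
$$\frac{C\tau_j}{a_j^2\ell}\sum_{d,d'\in\mathbb Z}Q^{-3}\le\frac{C\tau_j}{a_j^2\ell}.$$
Summing over $j$ and using (5.3) proves the lemma. ∎

**Proof of Theorem 3.1.** Realise the responses $m(X)+\varepsilon$ for all $m\in\mathcal H_1$ on one probability space. With pointwise convergence, $\mathcal H_1$ is compact and metrizable, since it is bounded and equicontinuous and $\mathcal E$ is separable.

Let $\mathcal S$ be the vector space of continuous maps $\mathcal H_1\to L^2(\mathbb P)$ that are given by one Borel function of the data in the theorem, almost surely for each $m$. This space is closed under uniform limits: pass to a subsequence with summable errors and take the almost sure limit. It suffices to show that $\mu_{u'}-\mu_u\in\mathcal S$.

*Step 1: forward and backward martingales.* Put $G_n(t)=\partial_nm(X_t)$. By (F2) and $\rho\le\alpha$,
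$$|G_n|\le\sqrt{\lambda_n},\qquad\sum_n\theta_nG_n^2\le\sup_n\theta_n\lambda_n<\infty.$$
Thus $M_t=\sum_n\sqrt{2\theta_n}\int_0^tG_n\,dW_n$ is a martingale whose bracket has a density bounded uniformly in $m$. Define $M^*$ in the same way from the reversed process $(X_{T-t})$, which has the law of $X$. Then
$$\mu_t-\mu_s=\tfrac12(M_t-M_s)-\tfrac12(M^*_{T-s}-M^*_{T-t}).\tag{5.10}$$
This is the Lyons–Zheng decomposition. For polynomial $m$ it follows by subtracting Itô's formulas in the two time directions, since the drift terms cancel. It extends to $\mathcal H_1$ by Hermite truncation, because $\mathbb EM_T^2=2T\sum_\nu|\nu|_\theta c_\nu^2<\infty$.

*Step 2: recovery of the gradient.* Fix $n$ and $[r,r']\subset[u,u']$. Let $\Delta$ denote increments over a uniform partition of $[r,r']$ with mesh $h\le1$. We claim that
$$\Big\|\sum\Delta Y\Delta Z_n-2\theta_n\int_r^{r'}G_n\,dt\Big\|_{L^2}\le C_{n,T}(h^{1/2}+h^\gamma),\tag{5.11}$$
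uniformly in $m$.

The martingale differences $\Delta M\Delta W_n-\Delta\langle M,W_n\rangle$ have second moments $O(h^2)$, by the Burkholder–Davis–Gundy inequality. The drift of $Z_n$ contributes $O(h^{3/2})$ in $L^2$ to each product $\Delta M\Delta Z_n$. Hence $\sum\Delta M\Delta Z_n$ is within $O(h^{1/2})$ of $2\theta_n\int_r^{r'}G_n$ in $L^2$. The same holds for the reversed process, whose coordinate increments have the opposite sign. By (5.10), it holds for $\sum\Delta\mu\Delta Z_n$.

For a deterministic step function $f$ on $[0,T]$, we have $\mathbb E(\int f\,dZ_n)^2\le C_{n,T}\int f^2$. Conditioning on $\varepsilon$ therefore gives $\mathbb E(\sum\Delta\varepsilon\Delta Z_n)^2\le C_{n,T}h^{2\gamma}$. This proves (5.11).

Each sum $\sum\Delta Y\Delta Z_n$ belongs to $\mathcal S$ by dominated convergence. Hence $\int_r^{r'}G_n\in\mathcal S$.

*Step 3: symmetric integration.* For integers $R$ with $[u-1/R,u'+1/R]\subset[0,T]$, put
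$$U_R=\frac R2\sum_{n\le R}\int_u^{u'}G_n(t)\big(Z_n(t+1/R)-Z_n(t-1/R)\big)dt.$$
Approximate the last factor by step functions. Since $G_n$ is bounded, Step 2 shows that the resulting sums belong to $\mathcal S$, and they converge in $L^2$ uniformly in $m$. Thus $U_R\in\mathcal S$.

We have $U_R=(U_R^+-U_R^-)/2$, where
$$U_R^\pm=R\sum_{n\le R}\int_u^{u'}G_n(t)\big(Z_n(t\pm1/R)-e^{-\theta_n/R}Z_n(t)\big)dt.$$
By the stochastic Fubini theorem,
$$U_R^+=\sum_{n\le R}\sqrt{2\theta_n}\int\big((\mathbf 1_{[u,u']}G_n)*\psi_{n,R}\big)dW_n,\qquad\psi_{n,R}(s)=Re^{-\theta_ns}\mathbf 1_{[0,1/R]}(s).$$
For each $n$, these kernels form an approximate identity of mass at most one. Itô's isometry and dominated convergence show that $U_R^+$ is bounded in $L^2$ uniformly in $R$ and $m$, and converges to $M_{u'}-M_u$ for each $m$. By time reversal, $U_R^-$ is likewise bounded and converges to $M^*_{T-u}-M^*_{T-u'}$.

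*Step 4: uniformity in $m$.* By (5.10), the continuous functions
$$m\mapsto\mathbb E\big(U_R-(\mu_{u'}-\mu_u)\big)^2$$
are uniformly bounded and tend to zero pointwise on the compact set $\mathcal H_1$. By dominated convergence they tend to zero weakly in $C(\mathcal H_1)$. Mazur's lemma provides finite convex combinations of them that tend to zero uniformly. By convexity of the square, the same combinations of the $U_R$ converge to $\mu_{u'}-\mu_u$ in $L^2$, uniformly in $m$. Hence $\mu_{u'}-\mu_u\in\mathcal S$. ∎

**Proof of Theorem 3.2.** *Upper bound.* Let $P$ average over the runs. Apply Theorem 3.1 to all rational pairs of times interior to the same run. Since $\mu$ is continuous, this determines $\mu-P\mu$ on $O$ from the data. The estimator
$$\widehat\mu=(\mu-P\mu)+[P\widetilde\mu]$$
has error $[P\widetilde\mu]-P\mu$. Lemma 5.1(ii), with $N=N_T$ and $\kappa=\alpha+1$, gives the bound.

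*Lower bound.* Applying (F3) to a plateau on $[0,T]$ shows that, for small $c$, the constant functions $0$ and $cT^{-1/2}$ give data laws at total variation distance at most $1/2$. The two-point argument and $|O|\ge p_0T$ give $\mathcal R_T(1)\ge c/T$.

Next use the prior of depth $0$. Let $I$ be a run counted by $N_T(b)$, and let $g$ be a plateau on $I$. Set $v_{*i}=1/a_0$ if $i$ is active at some time of $I$, and $v_{*i}=0$ otherwise. By Lemma 5.3,
$$\|g\|_\varepsilon^2+\mathbb E|v|_2^2\le\frac{C|I|}{\tau_0a_0^2}.$$
Condition (5.8) holds with $S=O$ unless some vertex is active both in $I$ and in $O\setminus I$. For large $T$ we have $\tau_0<b$, so no bin meets both sets. At each index distance $d$, there are at most $2d$ pairs consisting of a bin that meets $I$ and a bin that meets $O\setminus I$. There are none unless $1+d\ge b/\tau_0$. Lemma 5.3 therefore bounds the exceptional probability by $C(\tau_0/b)^4\le1/4$.

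Lemma 5.4 now gives Bayes risk at least $c\tau_0a_0^2/|I|$ at every $t\in I$. The prior depends on neither $t$ nor $I$. Integrating over $t$ and summing over the runs yields
$$\mathcal R_T(1)\ge cN_T(b)\,\tau_0a_0^2/T.$$
We conclude by (5.3). ∎

**Proof of Corollary 3.3.** If $p=1$, right-continuity gives $\zeta\equiv1$, so $N_T=1$. If $0<p<1$, the starting times of the runs form a stationary ergodic point process of finite positive intensity. Those starting a run of length at least $b$, with both adjacent gaps of length at least $b$, have positive intensity when $b$ is small. By the ergodic theorem, $|O|/T$, $N_T/T$ and $N_T(b)/T$ almost surely have finite positive limits. Theorem 3.2 applies in both cases. ∎

**Proof of Theorem 3.5.** *Lower bound.* Use the prior of infinite depth. Fix $t\in O$, a bump $g$ at $t$ of width $\ell\in[\tau_0,1]$, and the shift (5.9). By (5.7) and the Borel–Cantelli lemma, the following holds almost surely: the largest diameter of the set of active times in $[0,T]$ of a vertex of level $j$ tends to zero as $j\to\infty$. For every chain active at $r\in[0,T]$, we then have $t_{i_j}\to r$. The telescoping sums converge to $g(r)$, so (5.8) holds with probability one.

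Since $\sum\sigma_j<\infty$ and $\ell\ge\tau_0$, Lemmas 5.4 and 5.5 give Bayes risk at least
$$c\min\big(\ell^{2\gamma},\ \tau_0a_0^2/\ell\big)$$
at $t$. For $\ell=\max\{\tau_0,(\tau_0a_0^2)^{1/(2\gamma+1)}\}$, this equals
$$c\min\big\{a_0^2,\ (\tau_0a_0^2)^{2\gamma/(2\gamma+1)}\big\}\asymp(\log T)^{-\kappa^\star}.$$
Integration over $O$ proves the bound.

*Upper bound.* The estimator $[\widetilde\mu]$ has risk at most $C(\log T)^{-\kappa}$ by Lemma 5.1(i). Alternatively, split $O$ into at most $N_T+T/\ell$ intervals of length at most $\ell\le1$, and use
$$\widehat\mu=Y-PY+[P\widetilde\mu].$$
Its error is $(\varepsilon-P\varepsilon)+([P\widetilde\mu]-P\mu)$. When $N_T=O(T)$, (F3) and Lemma 5.1(ii) bound its risk by a multiple of
$$\ell^{2\gamma}+\ell^{-1}(\log T)^{-\kappa-\rho-1}+T^{-1}.$$
Take $\ell=(\log T)^{-(\kappa+\rho+1)/(2\gamma+1)}$, and keep whichever estimator has the better bound. ∎

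**Proof of Proposition 3.7.** By Dudley's bound and Gaussian concentration, there is an absolute constant $C_1$ with the following property. A centred Gaussian process on $[0,T]$ with variances at most $1$ and increment variances at most $T|s-s'|$ stays within $\pm C_1\sqrt{\log T}$ with probability at least $1-1/T$.

In this proof only, put $k=\lceil256C_1^2\log T\rceil$. For $k<n\le2k$, let $m_n(x)=[\langle x,e_n\rangle]$, which belongs to $\mathcal H_1$. Fix $t\in O$. It suffices to bound from below the average over $n$ of the mean squared error at $t$.

Let $Z=(Z_n)_{k<n\le2k}$ and $e=Z(t)/|Z(t)|$. The process $\widetilde Z$ with coordinates $Z_n(s)-e^{-\theta_n|s-t|}Z_n(t)$ is independent of $Z(t)$. Apply the property above to each $Z_n$ and, given $Z(t)$, to $\langle\widetilde Z,e\rangle$. Since $\alpha>1$, for large $T$ the following hold together with probability at least $1/2$:
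$$|Z(t)|\ge\frac{\sqrt k}2,\qquad\sup_{0\le s\le T}|\langle\widetilde Z(s),e\rangle|\le\frac{\sqrt k}{16},\qquad\max_{k<n\le 2k}\ \sup_{0\le s\le T}\sqrt{\lambda_n}|Z_n(s)|\le1.$$

Condition on such a path of $X$. If $w_t([t-1,t+1])\ge1/2$, then (F3), applied to a plateau on this interval, shows that the conditional variance is at least $c$. Otherwise, since $e^{-\theta_n}\le1/2$ for these $n$,
$$\Big\langle Z(t)-\int Z\,dw_t,\ e\Big\rangle\ge\frac{|Z(t)|}4-\frac{\sqrt k}{16}\ge\frac{\sqrt k}{16}.$$
No clipping occurs along the path. The average over $n$ of the squared conditional bias is therefore at least $\min_{k<n\le2k}\lambda_n/256\ge c(\log T)^{-\alpha}$. ∎

**Proof of Theorem 3.8.** Use the prior with $\beta=1$ and depth $J=\lceil\log(T/\delta)\rceil$. By (5.7),
$$\mathbb P(\Omega_J(\delta))\le CT\,256^{-J}\delta^{-5}\le CT^{-4}\le1/4.$$
Take a bump $g$ at $t$ of width $\tau_0$. In (5.9), whenever a vertex of level $J$ is active at a grid point, let $t_i$ be the first such grid point. Outside $\Omega_J(\delta)$, every chain active at a grid point $r$ has $t_{i_J}=r$. Thus (5.8) holds on the grid.

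Here $\sigma_j=(j+1)^{4+\alpha-\rho}$. By Lemma 5.5, (5.3) and $\log T\le J$,
$$\|g\|_\varepsilon^2+\mathbb E|v|_2^2\le C\tau_0^{-2\gamma}+Ca_0^{-2}J^{5+\alpha-\rho}\le CJ^{2\alpha+6}.$$
Lemma 5.4 completes the proof. ∎
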